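# An Exact Condition for Replacing (f, g, h)-Quasimonotonicity by Quasimonotonicity in Quasi Mixed Equilibrium Problems with Regular Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Migórski and Zeng solved a quasi mixed equilibrium problem under (f, g, h)-quasimonotonicity, a hypothesis that ties the multi-valued mapping F to the bifunctions g and h. We determine when ordinary quasimonotonicity can take its place. The constraint set is weakly compact and convex in an arbitrary Banach space, and h is a real-valued maximal monotone bifunction from a class containing theirs. We let F range over finite sums of bounded, upper semicontinuous, f-quasimonotone mappings with convex weak\* compact values, and f, g over admissible data that are uniformly Lipschitz in the second variable. All these problems are solvable if and only if the diagonal subdifferential of h satisfies a condition of type (S)₊. If the condition fails, existence fails already for a single-valued Lipschitz pseudomonotone mapping. We also remove reflexivity and a sign condition from the original theorem, and give applications to optimal control and hemivariational inequalities.

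**Keywords** Quasi mixed equilibrium · Quasimonotone mapping · Condition (S)₊ · KKM principle · Optimal control

**Mathematics Subject Classification** 47J20 · 49J40 · 90C33

## 1 Introduction

Many variational and hemivariational inequalities are equilibrium problems, in the sense of Blum and Oettli [6], for a sum of terms of different types. Monotonicity survives the addition of a load or a convex potential, but quasimonotonicity does not. The existence theorem of Aussel and Hadjisavvas [3] and its versions for bifunctions [5, 8, 12] therefore apply to a sum only if the whole sum has the required property.

The usual remedy is to assume that generalized monotonicity persists after the other terms are added. This is the stable pseudomonotonicity of [11, 17] and the stable quasimonotonicity of [20, 22]. In [19], Liu, Migórski and Zeng extended these conditions to (f, g, h)-quasimonotonicity. Their main result [19, Theorem 3.3] gives existence on bounded closed convex subsets of reflexive spaces. The hypothesis is restrictive: for f(x, y) = y − x, it holds for every load only when the mapping is monotone (Remark 2.4).

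A second line of work, due to Chadli, Ansari and Yao [9] and continued in [1], treats bifunctions that are pseudomonotone or quasimonotone in the topological sense. These notions concern weakly convergent sequences rather than pairs of points.

Our purpose is to decide when a quasimonotone mapping needs no compatibility with g and h. Theorem 3.3 gives a necessary and sufficient condition (S) on h and the weakly compact convex constraint set.

- Under (S), the problem is solvable for every finite sum of bounded, upper semicontinuous, f-quasimonotone mappings with convex weak\* compact values. Here f and g satisfy the standing assumptions of Sect. 2 and are uniformly Lipschitz in the second variable. If h is also uniformly Lipschitz in that variable, a single mapping need not be bounded.
- For every admissible h that violates (S), there is an unsolvable problem with a Lipschitz pseudomonotone mapping, in which f and g meet all the conditions of [19, Theorem 3.3].

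In particular, on every weakly compact convex set that is not norm compact, a constant load can destroy the solvability of a Lipschitz pseudomonotone variational inequality. We know of no earlier characterization of this kind.

Theorem 3.3 asks for more regularity than [19], and Example 5.2 shows that lower hemicontinuity would not suffice. Under the hypotheses of [19] on F, Theorem 3.1 gives a direct generalization of [19, Theorem 3.3] for real-valued bifunctions.

Section 2 contains definitions and tools. The existence theorems are proved in Sect. 3. Section 4 treats optimal control, and Sect. 5 gives examples.

## 2 Preliminaries

Let $E$ be a real Banach space with dual $E^*$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Except in Theorem 3.10, $K\subset E$ is nonempty, convex and weakly compact.

Let $F:K\rightrightarrows E^*$ have nonempty values, and let $f:K\times K\to E$ and $g,h:K\times K\to\mathbb R$. (Infinite values are formally admitted in [19], but convexity, semicontinuity and maximality are defined there for real-valued functions.) We study the problem

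$$
\begin{cases}\text{find } x\in K \text{ and } x^*\in F(x) \text{ such that}\\ \langle x^*,f(x,y)\rangle+g(x,y)+h(x,y)\ge0\quad\forall y\in K.\end{cases}\tag{2.1}
$$

We also call $x$ itself a solution.

**Definition 2.1**

(i) $F$ is *lower hemicontinuous* (l.h.c.) if its restriction to each segment is lower semicontinuous for the weak\* topology.

(ii) $F$ is *upper semicontinuous* (u.s.c.) if it is so from the norm topology to the weak\* topology.

(iii) A mapping $k$ on $K\times K$ is *equi-Lipschitz* if the mappings $k(x,\cdot)$, $x\in K$, have a common Lipschitz constant.

**Definition 2.2** [6, 19] A bifunction $h$ vanishing on the diagonal is *maximal monotone* if, for every $x\in K$ and every convex $\psi:K\to\mathbb R$ with $\psi(x)=0$,

$$
\big[\psi(y)\ge h(y,x)\ \ \forall y\in K\big]\ \Rightarrow\ \big[\psi(y)+h(x,y)\ge0\ \ \forall y\in K\big].
$$

This holds if $h$ is convex in the second variable and upper semicontinuous along segments in the first [9, Lemma 2.4].

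**Definition 2.3** [19] $F$ is *$(f,g,h)$-quasimonotone* if, for all $x,y\in K$, $x^*\in F(x)$ and $y^*\in F(y)$,

$$
\langle x^*,f(x,y)\rangle+g(x,y)>h(y,x)\ \Rightarrow\ \langle y^*,f(x,y)\rangle+g(x,y)\ge h(y,x).\tag{2.2}
$$

We say *$f$-quasimonotone* for $(f,0,0)$-quasimonotone. For $f(x,y)=y-x$ this is ordinary quasimonotonicity. A single-valued $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

**Remark 2.4** Let $f(x,y)=y-x$ and suppose that $F$ is not monotone. Then $\langle y^*,y-x\rangle<\langle x^*,y-x\rangle$ for some $x^*\in F(x)$ and $y^*\in F(y)$. Choose $\zeta\in E^*$ so that $h(y,x)-g(x,y)+\langle\zeta,y-x\rangle$ lies strictly between these two numbers. Then $F-\zeta$ violates (2.2). This is a familiar observation; compare [2].

We use the following assumptions.

**H(f):** $f(x,y)+f(y,x)=0$, and $f(x,\cdot)$ is affine and continuous.

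**H(g):** $g(x,x)=0$, $g(x,\cdot)$ is convex, and $g(\cdot,y)$ is sequentially weakly upper semicontinuous.

**H(h):** $h(x,x)=0$, $h(x,\cdot)$ is convex and lower semicontinuous, $h$ is maximal monotone, and

$$
\sum_i\lambda_i\,h\Big(y_i,\sum_j\lambda_jy_j\Big)\le0\tag{2.3}
$$

for all finite convex combinations of points $y_i\in K$.

Inequality (2.3) is the diagonal concavity of Zhou and Chen [23]. It holds if $h(\cdot,y)$ is concave, as assumed in [19]. By convexity of $h(x,\cdot)$, it also holds if $h(x,y)+h(y,x)\le0$.

By the Eberlein–Šmulian theorem, sequentially weakly closed subsets of $K$ are weakly closed. Hence $g(\cdot,y)$ is weakly upper semicontinuous also for nets. By convexity, $h(x,\cdot)$ is weakly lower semicontinuous, and $\langle\zeta,f(\cdot,y)\rangle$ is weakly continuous for each $\zeta\in E^*$.

**Definition 2.5** The *diagonal subdifferential* of $h$ is

$$
A_h(x)=\{a\in E^*:\ \langle a,y-x\rangle\le h(x,y)\ \ \forall y\in K\}.
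$$

We say that $h$ satisfies **(S)** if

$$
x_n\rightharpoonup x,\quad a_n\in A_h(x_n),\quad \sup_n\|a_n\|<\infty,\quad \limsup_n\langle a_n,x_n-x\rangle\le0
$$

together imply $x_n\to x$.

This is Browder's condition (S)₊ (see [7]), imposed on the bounded parts of the graph of $A_h$.

Recall that $G:K\rightrightarrows K$ is a *KKM mapping* if $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iG(y_i)$ for all finite families in $K$. The next lemma collects known results.

**Lemma 2.6**

(i) [15] The values of a KKM mapping have the finite intersection property if they are closed. They have a common point if they are weakly closed.

(ii) [14] Let $D\subset E^*$ be convex and weak\* compact. Let $\Phi:K\times D\to\mathbb R$ be convex in the first variable, and affine and weak\* continuous in the second. Then $\inf_K\max_D\Phi=\max_D\inf_K\Phi$.

(iii) [21] The closed linear span of $K$ has an equivalent locally uniformly convex norm $\rho$. In particular, if a net in $K$ satisfies $x_\alpha\rightharpoonup x$ and $\rho(x_\alpha)\to\rho(x)$, then $x_\alpha\to x$.

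(iv) [4] A weakly null sequence bounded away from zero has a basic subsequence $(x_n)$. Hence, by the Hahn–Banach theorem, there is a bounded sequence $(e_n)\subset E^*$ with $\langle e_n,x_k\rangle=\delta_{nk}$.

(v) [13] Let $D\subset E^*$ be nonempty, convex and weak\* compact, and let $M\subset E\times D$ be monotone. For every $x\in E$ there is $c\in D$ such that $M\cup\{(x,c)\}$ is monotone.

We also need two elementary facts.

**Lemma 2.7** *Assume H(h). If $h(x,x+s(y-x))\ge cs$ for all $s\in(0,1)$, then $h(y,x)\le-c$. In particular,*

$$
h(y,x)\le\langle a,x-y\rangle\qquad\forall a\in A_h(x),\ y\in K.\tag{2.4}
$$

*Proof* Put $z_s=x+s(y-x)$. By (2.3), $s\,h(y,z_s)\le-(1-s)h(x,z_s)\le-(1-s)cs$. Divide by $s$, let $s\to0$, and use the lower semicontinuity of $h(y,\cdot)$. □

**Lemma 2.8** *Let $\psi,\omega:K\to\mathbb R$ be convex, with $\psi(x)=\omega(x)=0$ and $\psi+\omega\ge0$. If one of them is $L$-Lipschitz, there is $a\in E^*$ with $\|a\|\le L$ and*

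$$
-\psi(y)\le\langle a,y-x\rangle\le\omega(y)\qquad\forall y\in K.
$$

*Proof* By symmetry, assume that $\omega$ is $L$-Lipschitz. Extend it to the convex $L$-Lipschitz function $z\mapsto\inf_{y\in K}(\omega(y)+L\|z-y\|)$ on $E$, and extend $\psi$ by $+\infty$. Since $x$ minimizes the sum, the Moreau–Rockafellar rule gives $a\in\partial\omega(x)$ with $-a\in\partial\psi(x)$. □

## 3 Existence Theorems

We begin with the case in which (2.2) is retained.

**Theorem 3.1** *Assume H(f), H(g) and H(h), and let $F$ be l.h.c. and $(f,g,h)$-quasimonotone. Then there is $x_0\in K$ that solves (2.1) with every $x_0^*\in F(x_0)$.*

*Proof* We use the case distinction of Aussel and Hadjisavvas [3], as does [19]. The sets

$$
G(y)=\{x\in K:\ \langle y^*,f(x,y)\rangle+g(x,y)\ge h(y,x)\ \ \forall y^*\in F(y)\}
$$

are weakly closed. If $G$ is a KKM mapping, take $x_0\in\bigcap_yG(y)$. Otherwise take a convex combination $x_0=\sum_i\lambda_iy_i\notin\bigcup_iG(y_i)$. By maximality of $h$, it suffices to prove

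$$
\langle x_0^*,f(x_0,y)\rangle+g(x_0,y)\ge h(y,x_0)\qquad\forall y\in K,\ x_0^*\in F(x_0).\tag{3.1}
$$

Fix $y$ and $x_0^*$, and put $x_t=(1-t)x_0+ty$. Along $t=1/n\to0$, lower hemicontinuity gives $x_t^*\in F(x_t)$ with $\langle x_t^*-x_0^*,f(x_0,y)\rangle\to0$.

*Case (a): $G$ is not a KKM mapping.* Put $\psi_t=\langle x_t^*,f(x_t,\cdot)\rangle+g(x_t,\cdot)$. For small $t$ we have $x_t\notin\bigcup_iG(y_i)$, so (2.2) gives $\psi_t(y_i)\le h(y_i,x_t)$ for all $i$. The function $\psi_t$ is convex and vanishes at $x_t$. Together with (2.3), this yields

$$
(1-t)\sum_i\lambda_i\big[\psi_t(y_i)-h(y_i,x_t)\big]+t\big[\psi_t(y)-h(y,x_t)\big]\ge0.
$$

Hence $\psi_t(y)\ge h(y,x_t)$. Since $f(x_t,y)=(1-t)f(x_0,y)$, letting $t\to0$ proves (3.1).

*Case (b): $G$ is a KKM mapping.* Put $c_t=\langle x_t^*,f(x_0,y)\rangle+g(x_0,y)$. From $x_0\in G(x_t)$ and convexity we get $h(x_t,x_0)\le tc_t$. The convex function $\tau\mapsto h(x_t,x_\tau)$ vanishes at $t$, so $h(x_t,x_\tau)\ge-c_t(\tau-t)$ for $\tau>t$. Lemma 2.7 now gives $h(y,x_t)\le(1-t)c_t$. Letting $t\to0$ proves (3.1). □

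**Remark 3.2** Theorem 3.1 contains the existence result for (2.1) in [19, Theorem 3.3]. It drops reflexivity and the condition $g(x,y)+g(y,x)\ge0$, and it weakens the concavity of $h(\cdot,y)$ to (2.3).

We now drop (2.2). The following assumption involves no inequality linking $F$ to $g$ or $h$.

**H(F):** $F=F_1+\dots+F_m$, where each $F_i$ is u.s.c. and $f$-quasimonotone, with nonempty convex weak\* compact values. In addition, one of the following holds:

- (α) every $F_i(K)$ is bounded;
- (β) $m=1$ and $h$ is equi-Lipschitz.

For $m\ge2$, the mapping $F$ itself need not be $f$-quasimonotone. Our main result is the following.

**Theorem 3.3** *Let $K$ be a nonempty weakly compact convex subset of a real Banach space, and assume H(h). The following are equivalent.*

(a) *$h$ satisfies (S).*

(b) *Problem (2.1) has a solution whenever H(f), H(g) and H(F) hold and $f,g$ are equi-Lipschitz.*

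(c) *Problem (2.1) has a solution whenever $f(x,y)=y-x$, $F$ is single-valued, Lipschitz and pseudomonotone, and $g$ is equi-Lipschitz and satisfies H(g) and $g(x,y)+g(y,x)\ge0$.*

*When these hold, the solution set in (b) is norm compact. If $h(x,y)=\varphi(y)-\varphi(x)$ with $\varphi:K\to\mathbb R$ convex and lower semicontinuous, they are also equivalent to:*

(d) *the assertion of (c) holds for the bifunctions $g(x,y)=-\langle\zeta,y-x\rangle$, $\zeta\in E^*$.*

In the next three lemmas we assume H(h) and the hypotheses in (b). Put

$$
q_i(x,y)=\max_{x^*\in F_i(x)}\langle x^*,f(x,y)\rangle,\qquad q=q_1+\dots+q_m .
$$

Each $q_i(x,\cdot)$ is convex and continuous and vanishes at $x$. The $f$-quasimonotonicity of $F_i$ and the skew symmetry of $f$ give

$$
q_i(x,y)>0\ \Rightarrow\ q_i(y,x)\le0.\tag{3.2}
$$

The image of a norm compact set under $F_i$ is weak\* compact, hence bounded. Together with the upper semicontinuity of $F_i$ and the continuity of $f(\cdot,y)$, this shows that $q_i(\cdot,y)$ is norm upper semicontinuous. In case (α), each $q_i$ is equi-Lipschitz.

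For $\varepsilon\ge0$, call $x\in K$ an *$\varepsilon$-solution* if

$$
q(x,y)+g(x,y)+h(x,y)+\varepsilon\|y-x\|\ge0\qquad\forall y\in K.
$$

By Lemma 2.6(ii) with $D=F(x)$, the $0$-solutions are exactly the solutions of (2.1).

The first lemma turns the two-point condition (3.2) into information about weak limits. Its second part is a quasimonotonicity property of the topological kind studied in [9].

**Lemma 3.4** *Let $x_\alpha\rightharpoonup x$ be a net in $K$.*

(i) *There are no $\delta,C>0$ such that $\liminf_\alpha q(x_\alpha,y)\ge\delta-C\|y-x\|$ for all $y\in K$.*

(ii) *In case (α), $\limsup_\alpha q(x_\alpha,x)\le0$.*

*Proof* Fix $i$ and $r>0$. We first show that the following statement is false:

$$
\text{for each } y\in K \text{ with } \|y-x\|<r,\ \text{ eventually } q_i(x_\alpha,y)>0.\tag{3.3}
$$

Suppose that it holds. Then $\{z\in K:q_i(z,x)>0\}$ contains a tail of the net. By Mazur's theorem, some finite convex combination $y=\sum_j\lambda_jz_j$ of points of this set satisfies $\|y-x\|<r$.

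Each $q_i(z_j,\cdot)$ is weakly lower semicontinuous. So eventually $q_i(z_j,x_\alpha)>0$ for all $j$, and then $q_i(x_\alpha,z_j)\le0$ by (3.2). Convexity gives $q_i(x_\alpha,y)\le0$ eventually, contrary to (3.3).

If $m=1$, taking $r=\delta/C$ proves (i). In case (α), failure of (ii) gives an index $i$, a number $\delta>0$ and a subnet with $q_i(x_\alpha,x)\ge\delta$. Since $q_i$ is equi-Lipschitz, this subnet satisfies (3.3) for small $r$, which is impossible. Thus (ii) holds, and (i) follows by taking $y=x$. □

The next two lemmas adapt the classical regularization by a term of type (S)₊; see [7, 9]. The first does not require (S).

**Lemma 3.5** *For every $\varepsilon>0$ there is an $\varepsilon$-solution.*

*Proof* Take $\rho$ from Lemma 2.6(iii), scaled so that $\rho\le\varepsilon\|\cdot\|$. Put

$$
\Theta(x,y)=q(x,y)+g(x,y)+\rho(y)-\rho(x),\qquad G(y)=\{x\in K:\Theta(x,y)\ge h(y,x)\}.
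$$

The sets $G(y)$ are norm closed. If $z=\sum_i\lambda_iy_i$ is a convex combination, then convexity and (2.3) give $\sum_i\lambda_i[\Theta(z,y_i)-h(y_i,z)]\ge0$. So $G$ is a KKM mapping.

Choose a point in each finite intersection of the sets $G(y)$ and pass to a subnet. We obtain a net that eventually lies in each $G(y)$, with $x_\alpha\rightharpoonup x\in K$ and $\rho(x_\alpha)\to\rho(x)+d$ for some $d\ge0$. Weak semicontinuity of $g$ and $h$ gives

$$
\liminf_\alpha q(x_\alpha,y)\ge d+h(y,x)-g(x,y)+\rho(x)-\rho(y)\qquad\forall y\in K.
$$

In case (α), the choice $y=x$ and Lemma 3.4(ii) show that $d=0$. In case (β), the right-hand side is at least $d-C\|y-x\|$ for some $C>0$, so $d=0$ by Lemma 3.4(i).

Hence $x_\alpha\to x$, and $x\in G(y)$ for every $y$. Maximality of $h$ gives $\Theta(x,\cdot)+h(x,\cdot)\ge0$. Since $\rho(y)-\rho(x)\le\varepsilon\|y-x\|$, the point $x$ is an $\varepsilon$-solution. □

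**Lemma 3.6** *Assume (S). If $x_n$ is an $\varepsilon_n$-solution and $\varepsilon_n\to0$, then a subsequence of $(x_n)$ converges in norm to a solution of (2.1).*

*Proof* We may assume that $x_n\rightharpoonup x\in K$. Put

$$
\psi_n(y)=q(x_n,y)+g(x_n,y)+\varepsilon_n\|y-x_n\|.
$$

In case (α) the functions $\psi_n$ have a common Lipschitz constant $L$, and in case (β) the functions $h(x_n,\cdot)$ do. Lemma 2.8 gives $a_n\in A_h(x_n)$ with $\|a_n\|\le L$ and

$$
\psi_n(y)\ge\langle a_n,x_n-y\rangle\qquad\forall y\in K.\tag{3.4}
$$

Suppose that $\langle a_n,x_n-x\rangle\ge\delta>0$ along a subsequence. Along it, for some $C>0$ and all $y\in K$,

$$
\liminf_nq(x_n,y)\ge\delta-L\|y-x\|-g(x,y)\ge\delta-C\|y-x\|.
$$

This contradicts Lemma 3.4(i). Thus $\limsup_n\langle a_n,x_n-x\rangle\le0$, and (S) gives $x_n\to x$.

By (3.4) and (2.4), $\psi_n(y)\ge h(y,x_n)$. Passing to the limit, we get $q(x,y)+g(x,y)\ge h(y,x)$ for all $y\in K$. By maximality of $h$, the point $x$ is a $0$-solution. □

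*Proof of Theorem 3.3* Lemmas 3.5 and 3.6 prove (a) ⇒ (b). Lemma 3.6 with $\varepsilon_n=0$ gives compactness of the solution set. The implications (b) ⇒ (c) ⇒ (d) are immediate.

Suppose now that (S) fails. We construct an unsolvable problem. After translating $K$ and passing to a subsequence, we have $0\in K$, points $x_n\in K$ and a bounded sequence $a_n\in A_h(x_n)$ with

$$
x_n\rightharpoonup0,\qquad\inf_n\|x_n\|>0,\qquad\limsup_n\langle a_n,x_n\rangle\le0.
$$

By Lemma 2.6(iv), we may assume that $\langle e_n,x_k\rangle=\delta_{nk}$ for a bounded sequence $(e_n)\subset E^*$. Fix $R>0$ with $|\langle e_n,y-x\rangle|\le R$ for all $n$ and all $x,y\in K$. These properties persist when we pass to a subsequence of $(x_n,a_n,e_n)$ and relabel. Put $t_n=2^{-n}$ for $n\ge1$.

*Step 1.* We show that, after passing to a subsequence, there is a bifunction $g_0$ with the properties required of $g$ in (c) such that

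$$
g_0(x,x_n)+h(x,x_n)\le t_n^2/4\qquad\forall x\in K,\ n\ge1.\tag{3.5}
$$

By a diagonal argument, we may assume that $\langle a_n,x_k\rangle$ converges as $n\to\infty$ for each $k$. Let $a$ be a weak\* cluster point of $(a_n)$, and put $b_n=a_n-a$. Then $\limsup_n\langle b_n,x_n\rangle\le0$. For fixed $k$, both $\langle b_n,x_k\rangle$ and $\langle b_k,x_n\rangle$ tend to zero.

Put $\sigma_n=t_n^2/(4R)$. An inductive choice of a subsequence gives

$$
\langle b_n,x_n\rangle\le\frac{\sigma_n}2,\qquad|\langle b_n,x_k\rangle|+|\langle b_k,x_n\rangle|\le\frac{\sigma_n}2\quad(k<n).
$$

For $c_n=\sigma_ne_n-a_n$ and $k<n$, it follows that

$$
\langle c_n-c_k,x_n-x_k\rangle=\sigma_n+\sigma_k-\langle b_n-b_k,x_n-x_k\rangle\ge0.
$$

Let $D\subset E^*$ be the closed ball about zero of radius $L=\sup_n\|c_n\|$. By Zorn's lemma, there is a set $M$ that is maximal among the monotone subsets of $K\times D$ containing all $(x_n,c_n)$. By Lemma 2.6(v), every point of $K$ is the first coordinate of an element of $M$.

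We represent $M$ by a bifunction, in the spirit of Krauss [18] and Fitzpatrick [16]. Define

$$
\Gamma=\operatorname{conv}\{(z,c,\langle c,z\rangle):(z,c)\in M\},\qquad
g_0(x,y)=\inf_{(z,c,p)\in\Gamma}\big(p-\langle c,x\rangle+L\|y-z\|\big).
$$

Then

$$
g_0(x,z)\le\langle c,z-x\rangle\qquad\forall(z,c)\in M,\tag{3.6}
$$

and in particular $g_0(x,x)\le0$ on $K$.

Let $(z,c,p),(z',c',p')\in\Gamma$. Averaging the monotonicity inequalities of $M$ gives $p+p'\ge\langle c,z'\rangle+\langle c',z\rangle$. Therefore

$$
\begin{aligned}
&\big(p-\langle c,x\rangle+L\|y-z\|\big)+\big(p'-\langle c',y\rangle+L\|x-z'\|\big)\\
&\qquad\ge\langle c,z'-x\rangle+L\|x-z'\|+\langle c',z-y\rangle+L\|y-z\|\ge0.
\end{aligned}
$$

Thus $g_0$ is finite, $g_0(x,y)+g_0(y,x)\ge0$, and $g_0(x,x)=0$.

The function $g_0(\cdot,y)$ is an infimum of weakly continuous functions, so it is weakly upper semicontinuous. The function $g_0(x,\cdot)$ is $L$-Lipschitz. It is also convex, because $\Gamma$ is convex and the minimized expression is jointly convex in $(y,z,c,p)$. Finally, (3.6) and (2.4) give

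$$
g_0(x,x_n)+h(x,x_n)\le\langle c_n+a_n,x_n-x\rangle=\sigma_n\langle e_n,x_n-x\rangle\le t_n^2/4.
$$

*Step 1′.* If $h(x,y)=\varphi(y)-\varphi(x)$, a simpler choice is available. We have

$$
\varphi(y)\ge\varphi(x_n)+\langle a_n,y\rangle-\langle a_n,x_n\rangle\qquad\forall y\in K.
$$

Taking $y=0$ and using weak lower semicontinuity gives $\varphi(x_n)\to\varphi(0)$. For a weak\* cluster point $a$ of $(a_n)$, the same inequality then gives $\varphi(y)\ge\varphi(0)+\langle a,y\rangle$ on $K$. With $g_0(x,y)=-\langle a,y-x\rangle$ we obtain

$$
g_0(x,x_n)+h(x,x_n)\le\varphi(x_n)-\langle a,x_n\rangle-\varphi(0)\to0.
$$

So (3.5) holds along a subsequence.

*Step 2.* We construct $F$ and $g$. For $s\in\mathbb R$ and $x\in E$, put

$$
\chi_n(s)=\max\{-t_n,\min\{100s,t_n\}\},\qquad\mu(x)=\max\Big\{0,\ 1-100\sup_n|\langle e_n,x\rangle|\Big\},
$$

$$
e=\sum_nt_ne_n,\qquad P(x)=e+\sum_nt_n\,\chi_n(\langle e_n,x\rangle)\,e_n .
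$$

Define

$$
F(x)=(2-\mu(x))P(x),\qquad g(x,y)=g_0(x,y)-2\langle e,y-x\rangle.
$$

Each $\chi_n$ is nondecreasing and $100$-Lipschitz, with $|\chi_n|\le t_n$. Hence $P$ is monotone, Lipschitz and bounded. The factor $2-\mu$ is Lipschitz with values in $[1,2]$, so $F$ is Lipschitz and pseudomonotone. The bifunction $g$ is admissible in (c). In the situation of Step 1′, it has the form required in (d).

*Step 3.* Suppose that $x$ solves (2.1) for these data, with $f(x,y)=y-x$. Write $\mu=\mu(x)$ and $s_n=\langle e_n,x\rangle$. Then

$$
F(x)-2e=\sum_nw_ne_n,\qquad w_n=t_n\big[(2-\mu)\chi_n(s_n)-\mu\big].
$$

Testing (2.1) with $y=x_k$ and using (3.5), we get

$$
\sum_nw_ns_n\le w_k+t_k^2/4\qquad\forall k\ge1.\tag{3.7}
$$

Assume first that $\mu=0$. Letting $k\to\infty$ in (3.7) gives $\sum_nt_n\chi_n(s_n)s_n\le0$. This forces $s_n=0$ for all $n$. Then $\mu=1$, a contradiction.

Assume next that $0<\mu\le1$, so that $|s_n|<1/100$ for all $n$. Since $\chi_n(s_n)s_n\ge0$ and $2-\mu\ge1$,

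$$
w_ns_n\ge t_n\big(\chi_n(s_n)-\mu\big)s_n .
$$

If $t_n\le\mu$, the right-hand side is at least $-t_n\mu/100$. If $t_n>\mu$, it is negative only when $0<100s_n<\mu$, so it is at least $-t_n\mu^2/100$. Because $\sum_{t_n\le\mu}t_n\le2\mu$ and $\sum_nt_n=1$, we conclude that

$$
\sum_nw_ns_n\ge-\frac{3\mu^2}{100}.
$$

Now choose $k$ with $\mu/8<t_k\le\mu/4$. Then $w_k\le t_k(2t_k-\mu)\le-t_k\mu/2$, and so

$$
w_k+\frac{t_k^2}4<-\frac{\mu^2}{16}+\frac{\mu^2}{64}=-\frac{3\mu^2}{64}.
$$

The last two displays contradict (3.7). Hence (c) fails, and in the situation of Step 1′, (d) fails. □

**Remark 3.7** (i) For $h(x,y)=\varphi(y)-\varphi(x)$, condition (S) says that, for each $\zeta\in E^*$, every minimizing sequence of $\varphi-\zeta$ on $K$ has a norm convergent subsequence.

Indeed, the computation in Step 1′ shows that a sequence as in Definition 2.5 is minimizing for some $\varphi-a$. Conversely, by the Brøndsted–Rockafellar theorem, a minimizing sequence of $\varphi-\zeta$ lies within $o(1)$ of points $x_n'$ admitting $a_n\in A_h(x_n')$ with $a_n\to\zeta$. Condition (S) then applies to any weakly convergent subsequence of $(x_n')$.

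(ii) Condition (S) follows from the stronger property

$$
x_n\rightharpoonup x,\quad\liminf_nh(x_n,x)\ge0\quad\Rightarrow\quad x_n\to x,\tag{3.8}
$$

because $\langle a_n,x-x_n\rangle\le h(x_n,x)$ for $a_n\in A_h(x_n)$.

Under (3.8) and (α), assertion (b) holds without the Lipschitz condition on $g$. That condition is not used in Lemmas 3.4 and 3.5 in case (α). In Lemma 3.6, the inequality $h(x_n,x)\ge-\psi_n(x)$, Lemma 3.4(ii) and (3.8) give $x_n\to x$. Moreover $h(x_n,x_n+s(y-x_n))\ge-s\psi_n(y)$, so $\psi_n(y)\ge h(y,x_n)$ by Lemma 2.7. The proof ends as before.

For $h=0$ we have $0\in A_h(x)$ for all $x$, so (S) is equivalent to norm compactness of $K$. The equivalence of (a) and (d) then shows that the stability assumptions of [11, 17, 20, 22] cannot simply be omitted.

**Corollary 3.8** *Let $K$ be convex and weakly compact, but not norm compact. Then there are a Lipschitz pseudomonotone mapping $F:K\to E^*$ and $\zeta\in E^*$ such that no $x\in K$ satisfies $\langle F(x)-\zeta,y-x\rangle\ge0$ for all $y\in K$.*

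Even without (S), the loads for which a solution exists are dense.

**Theorem 3.9** *Let $f(x,y)=y-x$. Assume H(g), H(h) and H(F), with $g$ equi-Lipschitz. Then problem (2.1), with $F-\zeta$ in place of $F$, is solvable for a norm dense set of $\zeta\in E^*$.*

*Proof* Fix $\zeta_0\in E^*$ and $\varepsilon>0$. Apply Lemma 3.5 with $g(x,y)-\langle\zeta_0,y-x\rangle$ in place of $g$, and let $x$ be the resulting $\varepsilon$-solution. Lemma 2.8 with $\omega=\varepsilon\|\cdot-x\|$ gives $a\in E^*$ with $\|a\|\le\varepsilon$ and

$$
q(x,y)+g(x,y)+h(x,y)\ge\langle\zeta_0-a,y-x\rangle\qquad\forall y\in K.
$$

By Lemma 2.6(ii), $x$ is a solution for $\zeta=\zeta_0-a$. □

For unbounded sets we use the coercivity condition of [19]:

**(A)** There is $n_0$ such that, for each $x\in K$ with $\|x\|>n_0$, some $y\in K$ with $\|y\|<\|x\|$ satisfies

$$
\sup_{x^*\in F(x)}\langle x^*,f(x,y)\rangle+g(x,y)+h(x,y)\le0.
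$$

**Theorem 3.10** *Let $K$ be a closed convex subset of a reflexive Banach space. Suppose that $f(x,\cdot)$ is affine, that $g(x,\cdot)$ and $h(x,\cdot)$ are convex, and that (A) holds. Let $r>n_0$ be such that $K_r=\{x\in K:\|x\|\le r\}$ is nonempty. Assume that the data restricted to $K_r$ satisfy either the hypotheses of Theorem 3.1, or H(h), (S) and the hypotheses in Theorem 3.3(b). Then (2.1) has a solution.*

*Proof* Let $(x,x^*)$ solve the problem on $K_r$, and put $\psi=\langle x^*,f(x,\cdot)\rangle+g(x,\cdot)+h(x,\cdot)$. There is $y_0\in K$ with $\|y_0\|<r$ and $\psi(y_0)\le0$: take $y_0=x$ if $\|x\|<r$, and use (A) otherwise. Since $\psi\ge0$ on $K_r$, the convex function $\psi$ has a local minimum at $y_0$ with value zero. Hence $\psi\ge0$ on $K$. □

## 4 An Existence Result for Optimal Control

Let $U$ be a nonempty closed convex subset of a reflexive Banach space $V$. Let $B:V\to E^*$ map weakly convergent sequences $u_n\rightharpoonup u$ to norm convergent sequences $B(u_n)\to B(u)$. For $u\in U$, let $\operatorname{Sol}(u)$ be the solution set of (2.1) with $F-B(u)$ in place of $F$.

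Given a Banach space $W$, a continuous mapping $\Sigma:E\to W$, a target $\Upsilon\in W$ and $\nu>0$, consider

$$
\min_{u\in U,\ x\in\operatorname{Sol}(u)}\ \|\Sigma(x)-\Upsilon\|^2+\nu\|u\|^2.\tag{4.1}
$$

For $h=0$, this problem is solved in [19, Theorem 4.2] under stable pseudomonotonicity and compactness of $\Sigma$. For weakly compact $K$ and $h$ satisfying (S), neither is needed.

**Theorem 4.1** *Assume H(h), (S) and the hypotheses in Theorem 3.3(b). Then problem (4.1) has a solution.*

*Proof* The bifunction $g_u(x,y)=g(x,y)-\langle B(u),f(x,y)\rangle$ is equi-Lipschitz and satisfies H(g). Thus every $\operatorname{Sol}(u)$ is nonempty by Theorem 3.3.

Let $(u_n,x_n)$ be a minimizing sequence. Since $(u_n)$ is bounded, we may assume that $u_n\rightharpoonup u\in U$. Let $L_f$ be a common Lipschitz constant of the mappings $f(x,\cdot)$. Then $x_n$ is an $\varepsilon_n$-solution for the data $F,f,g_u,h$, with

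$$
\varepsilon_n=L_f\|B(u_n)-B(u)\|\to0.
$$

By Lemma 3.6, a subsequence converges in norm to some $x\in\operatorname{Sol}(u)$. Continuity of $\Sigma$ and weak lower semicontinuity of the norm show that $(u,x)$ is optimal. □

## 5 Examples: Hemivariational Inequalities and the Role of Continuity

We write $J^\circ$ and $\partial J$ for Clarke's directional derivative and generalized gradient [10]. Consider the following data.

- $A:K\to E^*$ is monotone and hemicontinuous, and $x_n\rightharpoonup x$ with $\limsup_n\langle Ax_n,x_n-x\rangle\le0$ implies $x_n\to x$.
- $\varphi:K\to\mathbb R$ is convex and lower semicontinuous.
- $T:E\to Z$ is a compact linear operator into a Banach space, and $J:Z\to\mathbb R$ is locally Lipschitz.
- $\Psi_1,\dots,\Psi_m:E\to\mathbb R$ are quasiconvex and Lipschitz on bounded sets.

**Theorem 5.1** *For these data and every $\zeta\in E^*$, there is $x\in K$ such that, for all $y\in K$,*

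$$
\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)+\sum_{i=1}^m\Psi_i^\circ(x;y-x)+J^\circ(Tx;Ty-Tx)\ge\langle\zeta,y-x\rangle.
$$

*Proof* Take $f(x,y)=y-x$, $F_i=\partial\Psi_i$, and

$$
g(x,y)=J^\circ(Tx;Ty-Tx)-\langle\zeta,y-x\rangle,\qquad h(x,y)=\langle Ax,y-x\rangle+\varphi(y)-\varphi(x).
$$

Each $F_i$ is u.s.c. and bounded on $K$, with nonempty convex weak\* compact values [10]. It is quasimonotone, being the generalized gradient of a quasiconvex function [2]. So H(F) holds.

The function $J^\circ$ is jointly upper semicontinuous, and it is sublinear in the direction. Together with the compactness of $T$, this gives H(g). Since $\partial J$ is bounded on the compact set $T(K)$, $g$ is equi-Lipschitz.

The bifunction $h$ satisfies $h(x,y)+h(y,x)\le0$ and is upper semicontinuous along segments in $x$, so H(h) holds. The assumption on $A$ and the weak lower semicontinuity of $\varphi$ give (3.8), hence (S). Now apply Theorem 3.3 and use $\langle x_i^*,v\rangle\le\Psi_i^\circ(x;v)$ for $x_i^*\in\partial\Psi_i(x)$. □

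For instance, let $E=W_0^{1,p}(\Omega)$ with $\Omega$ bounded and $1<p<\infty$, and let $A=-\Delta_p$. One may take $\Psi_i(x)=\theta_i\big(\int_\Omega k_i(\nabla x)\big)$, where $\theta_i$ is nondecreasing and locally Lipschitz, and $k_i$ is convex with growth of order at most $p$. No compactness, smallness or stability condition is imposed on these terms.

Our last example shows that upper semicontinuity in H(F) cannot be replaced by the lower hemicontinuity used in Theorem 3.1.

**Example 5.2** Let $K=\{(s,t)\in\mathbb R^2:s^2\le t\le1\}$, $f(x,y)=y-x$ and $h=0$. Condition (S) holds because $K$ is compact. Put

$$
\mu(0,0)=1,\qquad\mu(s,t)=\frac{(t-s^2)^2}{t^2+s^4}\quad\text{for }(s,t)\in K\setminus\{0\}.
$$

Then $0\le\mu\le1$, and $\mu$ is continuous on every segment of $K$. Hence $F(x)=(2-\mu(x),0)$ is bounded, l.h.c. and pseudomonotone. Let $g(x,y)=-\langle(2,-1),y-x\rangle$.

A solution $x$ of (2.1) minimizes $(s,t)\mapsto t-\mu(x)s$ over $K$, so $x=(\mu(x)/2,\ \mu(x)^2/4)$. If $\mu(x)>0$, then $x$ is a nonzero point of the parabola $t=s^2$, where $\mu$ vanishes. If $\mu(x)=0$, then $x=0$, where $\mu=1$. Both cases are impossible, so (2.1) has no solution.

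## References

1. Al-Homidan, S., Ansari, Q.H., Chadli, O.: Noncoercive mixed equilibrium problems under pseudomonotone perturbations and applications to nonlinear evolution equations with lack of coercivity. Appl. Anal. **98**, 1199–1223 (2019)
2. Aussel, D., Corvellec, J.-N., Lassonde, M.: Subdifferential characterization of quasiconvexity and convexity. J. Convex Anal. **1**, 195–201 (1994)
3. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
4. Bessaga, C., Pełczyński, A.: On bases and unconditional convergence of series in Banach spaces. Studia Math. **17**, 151–164 (1958)
5. Bianchi, M., Pini, R.: Coercivity conditions for equilibrium problems. J. Optim. Theory Appl. **124**, 79–92 (2005)
6. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
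7. Browder, F.E.: Fixed point theory and nonlinear problems. Bull. Am. Math. Soc. **9**, 1–39 (1983)
8. Castellani, M., Giuli, M.: Refinements of existence results for relaxed quasimonotone equilibrium problems. J. Glob. Optim. **57**, 1213–1227 (2013)
9. Chadli, O., Ansari, Q.H., Yao, J.C.: Mixed equilibrium problems and anti-periodic solutions for nonlinear evolution equations. J. Optim. Theory Appl. **168**, 410–440 (2016)
10. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
11. Costea, N., Rădulescu, V.: Hartman–Stampacchia results for stably pseudomonotone operators and non-linear hemivariational inequalities. Appl. Anal. **89**, 175–188 (2010)
12. Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv:2002.04769 (2020)
13. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
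14. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
15. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
16. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
17. He, Y.R.: Stable pseudomonotone variational inequality in reflexive Banach spaces. J. Math. Anal. Appl. **330**, 352–363 (2007)
18. Krauss, E.: A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. Nonlinear Anal. **9**, 1381–1399 (1985)
19. Liu, Z.H., Migórski, S., Zeng, B.: Existence results and optimal control for a class of quasi mixed equilibrium problems involving the (f, g, h)-quasimonotonicity. Appl. Math. Optim. **79**, 257–277 (2019)
20. Tang, G.J., Huang, N.J.: Existence theorems of the variational-hemivariational inequalities. J. Glob. Optim. **56**, 605–622 (2013)
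21. Troyanski, S.L.: On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Studia Math. **37**, 173–180 (1971)
22. Zhang, Y.L., He, Y.R.: On stably quasimonotone hemivariational inequalities. Nonlinear Anal. **74**, 3324–3332 (2011)
23. Zhou, J.X., Chen, G.: Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities. J. Math. Anal. Appl. **132**, 213–225 (1988)
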